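\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Controlled Sequential Monte Carlo with a Fixed Number of Particles
under Infill Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled sequential Monte Carlo learns the proposals of a particle filter by
regression on its own particles. Its central limit theorem sends the number of
particles $N$ to infinity for a fixed number of observations $T$. We give a class
of models in which the opposite limit can be taken. A scalar Brownian motion on
the unit interval is observed at $T$ equally spaced times, and the algorithm uses
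quadratic regressions, multinomial resampling and a bootstrap initialization. For
Poisson observations and any fixed $N\geq3$, the error of the log-likelihood
estimate has an explicit Gaussian limit, the same for every $N$, if the number of
iterations is at most $T$ and exceeds $\log_2\log T$ by a diverging amount. If it
falls short by a diverging amount, the error tends to $-\infty$. For every
non-Gaussian natural exponential family with an everywhere finite cumulant
function, including the binomial, both statements hold up to a probability that
vanishes as $N$ grows. In the Poisson case we obtain a consistent likelihood
estimate at cost $O(T\log\log T)$, whereas the bootstrap filter requires cost at
least $T^{3/2-o(1)}$ under any unbiased resampling scheme.
\end{abstract}

\noindent{\small\textbf{Keywords}: State space models, normalizing constants,
approximate dynamic programming, infill asymptotics, lower bounds.}

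\section{Introduction}

Particle filters give unbiased estimates of the likelihood of a state space
model, but the number of particles $N$ usually has to grow with the number of
observations $T$. The controlled sequential Monte Carlo (cSMC) method of Heng,
Bishop, Deligiannidis and Doucet \cite{HBDD}, which builds on
\cite{RZ,SK,GJL}, reduces this requirement by alternating between running a filter
and refitting its proposals. The analysis in \cite{HBDD} concerns a fixed
horizon. It gives an $N^{-1/2}$ rate for the learned policy and, under a
contraction assumption, geometric convergence of the iterations. The experiments
suggest that more is true. On a series of length $3000$, cSMC with $128$
particles stays accurate as the variance of the latent increments is reduced,
while the bootstrap particle filter (BPF) deteriorates
\cite[Section 6.1]{HBDD}.

This article asks how far the numbers of particles and iterations can be reduced
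in such a regime. We consider a scalar Gaussian random walk with increments of
variance $\tau^2/T$, observed through a non-Gaussian natural exponential family
with finite cumulant function. The algorithm is that of \cite{HBDD}, with
quadratic function classes and multinomial resampling. For Poisson observations,
three particles, the least number that determines a quadratic, keep the
log-likelihood error bounded in probability as $T\to\infty$. The number of
iterations needed to achieve this is $\log_2\log T+O(1)$.

The closest limit theorem that we know of is the log-normal limit of B\'erard,
Del Moral and Doucet \cite{BDD}, which takes $N$ proportional to $T$. Limits
with fixed $N$ on a refining time grid are studied in \cite{CSSV}. There the
potentials tend to one as the grid is refined, whereas here each observation
carries a fixed amount of information and the posterior concentrates. Gaussian
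proposals for exponential family models often give weights of infinite variance
\cite{PTSK}, so we study the law of the estimator rather than its moments.
Sensitivity of cSMC to its first run was reported numerically in \cite{PCDK}; in
our setting it appears as the basin of attraction of Newton's method. The use of
Newton's method to construct Gaussian proposals goes back to \cite{DK,SP}.
Informally, our posterior has effective dimension $d\asymp\sqrt T$, which places
it at the boundary $d^2\asymp T$ for accuracy of Laplace approximations
\cite{Kat}. Lastly, the picture of a small population that moves as one cluster,
with drift equal to its variance times the selection gradient, comes from
population genetics \cite{Moran,Lande}.

Our contributions are as follows. Firstly, Proposition \ref{prop:limit}
identifies the limit of the algorithm: the first run follows a diffusion and
each refinement performs a Newton step on its path. Secondly, Theorem
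\ref{thm:clt} gives the limit law of the likelihood estimate, including the
effect of the noise in the learned policy. No contraction assumption is imposed.
Thirdly, Theorem \ref{thm:iter} shows that the iteration count is sharp up to an
additive term of order one. Both theorems hold up to the probability that the
limiting Newton iteration fails to converge. This probability is zero for
Poisson observations and tends to zero with $N$ in general. Finally, Theorem
\ref{thm:bpf} shows that BPF needs at least $T^{1/2-o(1)}$ particles under any
unbiased resampling scheme. Our results on cSMC do not cover the systematic
resampling used in the experiments of \cite{HBDD}, or long series with a fixed
increment variance.

Section \ref{sec:model} describes the model and the algorithm. The results are
stated in Section \ref{sec:analysis} and specialized to two models in Section
\ref{sec:app}. Proofs are in the appendices.

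\section{Motivating model and controlled sequential Monte Carlo}\label{sec:model}

\subsection{Notation}
We write $[n:m]=\{n,\ldots,m\}$, $|\cdot|$ for the Euclidean norm and
$\|\cdot\|_\infty$ for the supremum norm. A function $h$ on $[0,1]$ is identified
with the vector $(h(t/T))_{t\in[1:T]}$, and vectors $x\in\R^T$ are said to
converge to $h$ if $\|x-h\|_\infty\to0$. Limits are as $T\to\infty$ unless stated
otherwise. The symbols $\Pr$ and $\E$ refer to the joint law of the latent
process, the data and the algorithm. An event has \emph{overwhelming probability}
if its complement has probability $O(T^{-k})$ for every $k$.

\subsection{State space model}
Fix $\tau>0$ and let $W/\tau$ be a standard Brownian motion on $[0,1]$. The latent
states are $X_t=W(t/T)$. Thus $X_0=0$ and the transition kernel is
\[
f(x,\cdot)=\mathcal N(x,\sigma^2),\qquad \sigma^2=\tau^2/T .
\]
Given $W$, the observations $Y_1,\ldots,Y_T$ are independent, and $Y_t$ has
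density $y\mapsto\exp\{yX_t-A(X_t)\}$ with respect to a fixed measure on $\R$. We
assume throughout that:

\medskip\noindent\textbf{[A1]} the cumulant function $A$ is finite on $\R$ and is
not a polynomial of degree at most two.

\medskip\noindent Then $A$ is real analytic, $A''>0$, and the zeros of $A'''$ are
isolated. Let $\QQ$ be the law of $X=X_{1:T}$ and $g_t(x)=\exp\{Y_tx-A(x)\}$. The
likelihood and the smoothing distribution are
\[
Z=\int\prod_{t=1}^Tg_t(x_t)\,\QQ(\mathrm dx),\qquad
\PP(\mathrm dx)=Z^{-1}\prod_{t=1}^Tg_t(x_t)\,\QQ(\mathrm dx).
\]
The precision matrix $\Lambda$ of $\QQ$ acts by
$(\Lambda x)_t=\sigma^{-2}(2x_t-x_{t-1}-x_{t+1})$, with $x_0=0$ and
$x_{T+1}=x_T$. The distribution $\PP$ is log-concave and its mode $\hat x$ solves
\begin{equation}\label{eq:mode}
(\Lambda\hat x)_t+A'(\hat x_t)=Y_t,\qquad t\in[1:T].
\end{equation}

\subsection{Twisted models and policy refinement}
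We recall Algorithms 1--3 of \cite{HBDD} for this model. A policy is a sequence
$\psi=(\psi_t)_{t\in[1:T]}$ of positive bounded functions, with $\psi_{T+1}=1$.
It defines kernels and potentials
\[
f_t^\psi(x,\mathrm dx')=\frac{f(x,\mathrm dx')\psi_t(x')}{f(\psi_t)(x)},\qquad
G_t^\psi=\frac{g_t\,f(\psi_{t+1})}{\psi_t},
\]
and we write $\QQ^\psi$ for the law of the chain with these kernels started at
$0$. A run with policy $\psi$ starts $N$ particles at $0$. At time $t$ it moves
them with $f_t^\psi$ to positions $X_t^1,\ldots,X_t^N$, and resamples with
weights $w_t^n\propto G_t^\psi(X_t^n)$. It returns the unbiased estimate
\[
Z^{\psi,N}=f(\psi_1)(0)\prod_{t=1}^T\frac1N\sum_{n=1}^NG_t^\psi(X_t^n).
\]
To refine the policy, set $\phi_{T+1}=1$ and, for $t=T,\ldots,1$, let
$-\log\phi_t$ be the least squares fit of
$-\log\{G_t^\psi f_{t+1}^\psi(\phi_{t+1})\}$ at the points $X_t^{1:N}$. The new
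policy is $\psi\cdot\phi$. Run $0$ uses $\psi^{(0)}=1$ and is BPF. Run $i$ uses
the policy $\psi^{(i)}$ refined from run $i-1$, and returns
$\hat Z_i=Z^{\psi^{(i)},N}$. Our results on cSMC assume that:

\medskip\noindent\textbf{[A2]} $N\geq3$ does not depend on $T$, the fits are over
all polynomials of degree at most two, and multinomial resampling is performed at
every time.

\medskip\noindent Each iteration then costs $O(T)$ arithmetic operations and
evaluations of $A$.

\section{Analysis}\label{sec:analysis}

\subsection{Policy learning}\label{sec:learning}
We first describe one refinement. Given a run, let $\mathsf H_t$ be the smallest
interval containing its particles at time $t$. Let $r_t$ be the quadratic least
squares fit of $A$ at these particles, and set $c_t=r_t''$ and $e_t=A-r_t$.

\begin{prop}\label{prop:policy}
Under A1--A2 the following hold almost surely for every run. There are
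$\zeta_t,\zeta_t',\zeta_t''\in\mathsf H_t$ such that
\begin{equation}\label{eq:resid}
c_t=A''(\zeta_t''),\qquad
e_t'(x)=\tfrac12A'''(\eta)(x-\zeta_t)(x-\zeta_t'),
\end{equation}
where $\eta=\eta(t,x)$ lies in the convex hull of $\mathsf H_t\cup\{x\}$. The
refined policy $\psi$ has potentials $G_t^\psi=\exp(-e_t)$ and
$\QQ^\psi=\mathcal N(m,\Gamma)$, where
\begin{equation}\label{eq:newton}
\Gamma=(\Lambda+\diag c)^{-1},\qquad m-\hat x=\Gamma b,\qquad b_t=e_t'(\hat x_t).
\end{equation}
\end{prop}

No bound on a Gram matrix enters (\ref{eq:resid}), which is why three nearly
coincident particles are enough. To describe the limit of the first few runs, let
$B$ be a standard Brownian motion independent of $W$ and define
\begin{align}
\mathrm dp_0(u)&=(N-1)\tau^2\{A'(W(u))-A'(p_0(u))\}\,\mathrm du+\tau\,\mathrm dB(u),
\qquad p_0(0)=0,\label{eq:sde}\\
p_{i+1}&=F(p_i),\qquad F(p):=p-\frac{A'(p)-A'(W)}{A''(p)}.\label{eq:F}
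\end{align}
The drift in (\ref{eq:sde}) is locally Lipschitz and decreasing in $p_0$, so there
is a unique solution and it does not explode. We set
\[
\pi_N=\Pr\Big(\lim_{i\to\infty}\|p_i-W\|_\infty=0\Big).
\]

\begin{prop}\label{prop:limit}
Assume A1--A2, and let $\bar X^{(i)}$ be the piecewise linear function whose value
at $t/T$ is the mean of the particles of run $i$ at time $t$. For every fixed $k$,
\[
(W,\bar X^{(0)},\ldots,\bar X^{(k)})\stackrel{\mathrm d}{\longrightarrow}
(W,p_0,\ldots,p_k)
\]
in the uniform topology. Moreover, $\pi_N\to1$ as $N\to\infty$.
\end{prop}

\subsection{Limit theorem}\label{sec:clt}
Our main result lets the number of iterations $I$ grow with $T$. Define
\begin{equation}\label{eq:var}
\varsigma^2=\frac{25}{72}\,\tau^2\int_0^1
\bigg\{\frac{A'''(W(u))}{A''(W(u))}\bigg\}^2\mathrm du ,
\end{equation}
which is almost surely positive under A1.

\begin{thm}\label{thm:clt}
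Assume A1--A2, $I\leq T$ and $I-\log_2\log T\to+\infty$. Let
$\xi\sim\mathcal N(0,1)$ be independent of $W$. For every continuous
$\varphi:\R\to[0,1]$,
\begin{equation}\label{eq:clt}
\limsup_{T\to\infty}\Big|\E\varphi\big(\log\hat Z_I-\log Z\big)
-\E\varphi\big(\varsigma\xi-\varsigma^2/2\big)\Big|\leq1-\pi_N .
\end{equation}
Moreover, let $\bar Z$ be the average of the estimates from $M$ independent runs
with the policy $\psi^{(I)}$, where $M\to\infty$ arbitrarily slowly. Then
$\limsup\Pr(|\bar Z/Z-1|>\epsilon)\leq1-\pi_N$ for every $\epsilon>0$.
\end{thm}

The variance (\ref{eq:var}) does not depend on $N$. For fixed $N$ the particles
form one narrow cluster, and a run behaves like a single draw from $\QQ^\psi$.
The policy behaves like a Taylor expansion around the path drawn in the preceding
run. Expanding around the mode instead would replace $25/72$ by $11/144$, as is
seen by putting $V=0$ in (\ref{eq:Sigma}) below. Thus the noise in the policy
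changes only the constant. We claim no advantage over a Laplace importance
sampler, which uses derivatives of the model.

\subsection{Lower bounds}\label{sec:lower}
The next result shows that the number of iterations in Theorem \ref{thm:clt}
cannot be reduced.

\begin{thm}\label{thm:iter}
Assume A1--A2, $I\geq0$ and $I-\log_2\log T\to-\infty$. Then for every
$\epsilon>0$,
\[
\limsup_{T\to\infty}\Pr\big(\hat Z_I>\epsilon Z\big)\leq1-\pi_N .
\]
\end{thm}

Without control, the number of particles has to grow polynomially. We call a
resampling scheme unbiased if, given the past, the expected number of offspring
of particle $n$ is $Nw_t^n$.

\begin{thm}\label{thm:bpf}
Assume A1 and let $\epsilon\in(0,1/2)$. Let $\hat Z$ be the estimate of BPF with
$N\leq T^{1/2-\epsilon}$ particles and any unbiased resampling scheme, applied at
every time or at adaptively chosen times. Then
\[
\Pr\big(\log\hat Z\leq\log Z-T^{\epsilon/2}\big)\to1 .
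\]
\end{thm}

\section{Application to state space models}\label{sec:app}

\subsection{Log-Gaussian Cox model}
For Poisson counts, $A(x)=e^x$. The map (\ref{eq:F}) sends an error $z=p-W$ to
$z-1+e^{-z}$. This function is non-negative on $\R$, increasing on $[0,\infty)$
and smaller than $z$ for $z>0$. Its iterates therefore tend to zero uniformly on
compact sets, and $\pi_N=1$. For every fixed $N\geq3$ and $I\leq T$ we obtain
\[
\log\hat Z_I-\log Z\stackrel{\mathrm d}{\longrightarrow}
\begin{cases}
\mathcal N\big(-\tfrac{25}{144}\tau^2,\tfrac{25}{72}\tau^2\big),
& I-\log_2\log T\to+\infty,\\[2pt]
-\infty, & I-\log_2\log T\to-\infty.
\end{cases}
\]
Taking $N=3$ and $I=M=\lceil2\log_2\log T\rceil$ gives $\bar Z/Z\to1$ in
probability at cost $O(T\log\log T)$. This is within a factor $\log\log T$ of the
cost of reading the data. By Theorem \ref{thm:bpf}, BPF cannot achieve the same
accuracy at cost $T^{3/2-\epsilon}$.

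\subsection{Neuroscience model}
For binomial observations with $n_0$ trials and logistic link,
$A(x)=n_0\log(1+e^x)$. This is the neuroscience model of \cite{HBDD} with unit
autoregressive coefficient and a known initial state. Here
\[
\varsigma^2=\frac{25}{72}\,\tau^2\int_0^1\tanh^2\{W(u)/2\}\,\mathrm du
\leq\frac{25}{72}\,\tau^2
\]
for every $n_0$. Newton's method for the logistic function can diverge from a
distant starting point, and we make no claim about cSMC in that event. By
Proposition \ref{prop:limit}, its probability can be made as small as desired
with a number of particles that does not depend on $T$.

\appendix

\section{Proofs of Section \ref{sec:learning}}

Throughout the appendices $T$ is large, and
\[
L=\log T,\qquad\omega=\sigma^{1/2}L^3 .
\]
We will often use $\sigma L^2\leq\omega^2$ and $T\omega^5\to0$. Positive constants
$C,\kappa$ do not depend on $T$ and may change from line to line.

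\begin{proof}[Proof of Proposition \ref{prop:policy}]
The particles at time $t$ are almost surely distinct. Hence $r_t$ is unique and
$\sum_ne_t(X_t^n)q(X_t^n)=0$ for every polynomial $q$ of degree at most two. If
$e_t$ had at most two zeros in $\mathsf H_t$, some such $q$ would satisfy
$qe_t>0$ at all other points of $\mathsf H_t$. This is impossible as $N\geq3$. By
Rolle's theorem, $e_t'$ vanishes at two points $\zeta_t<\zeta_t'$ of
$\mathsf H_t$, and $e_t''$ vanishes at a point $\zeta_t''$ between them. The error
formula for linear interpolation of $A'$ gives (\ref{eq:resid}).

Let $\tilde\psi$ be the policy of the given run and $\psi=\tilde\psi\cdot\phi$. The
function fitted at time $t$ is
\[
-\log g_t-\log f(\psi_{t+1})+\log\tilde\psi_t .
\]
By induction over runs, and backwards over $t$, the last two terms are quadratic
and are reproduced exactly. So
$\psi_t(x)=\exp\{Y_tx-r_t(x)\}f(\psi_{t+1})(x)$. As $c_t>0$, this is proportional
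to a Gaussian density, which continues the induction. It follows that
$G_t^\psi=\exp(-e_t)$ and
\begin{equation}\label{eq:Qpsi}
\QQ^\psi(\mathrm dx)=Z_\psi^{-1}\exp\Big(\sum_t\{Y_tx_t-r_t(x_t)\}\Big)\QQ(\mathrm dx),
\qquad Z_\psi:=f(\psi_1)(0).
\end{equation}
The mean solves $(\Lambda m)_t+r_t'(m_t)=Y_t$. Subtracting (\ref{eq:mode}) gives
(\ref{eq:newton}).
\end{proof}

Since $-\log\psi_t$ is a convex quadratic, a particle with parent $x$ is placed at
\begin{equation}\label{eq:move}
X_t^n=m_t+\rho_t(x-m_{t-1})+\sigma_t\xi_t^n,\qquad
0<\rho_t\leq1,\quad0<\sigma_t\leq\sigma,
\end{equation}
where $m_0=0$ and the innovations $\xi_t^n$ are independent standard Gaussians.
This includes run $0$. We need four lemmas before proving Proposition
\ref{prop:limit}.

\begin{lem}\label{lem:green}
Let $c_t\in[c_-,c_+]\subset(0,\infty)$ and $\Gamma=(\Lambda+\diag c)^{-1}$. With
constants depending on $c_\pm$:
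\begin{enumerate}
\item[(i)] $\Gamma\preceq c_-^{-1}\mathrm{Id}$ and $\Gamma\preceq\Lambda^{-1}$. The
entries of $\Gamma$ are non-negative and $(\Gamma c)_t=1-\sigma^{-2}\Gamma_{t1}$.
In particular, $\|\Gamma b\|_\infty\leq\max_t|b_t|/c_t$ for all $b\in\R^T$.
\item[(ii)] $\Gamma_{st}\leq C\sigma e^{-\kappa\sigma|s-t|}$.
\item[(iii)] If $c$ converges to a continuous function $J$, then uniformly in $s$
and in $t/T$ in compact subsets of $(0,1)$,
\[
\Gamma_{st}=\frac{\sigma}{2\sqrt{J(t/T)}}
\exp\big(-\sigma\sqrt{J(t/T)}\,|s-t|\big)+o(\sigma).
\]
\item[(iv)] If $(b_t/c_t)$ converges to a continuous $h$ with $h(0)=0$, then
$\Gamma b$ converges to $h$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $\Lambda+\diag c$ is strictly diagonally dominant with non-positive
off-diagonal entries, so its inverse is non-negative. Also
$\Lambda\mathbf 1=(\sigma^{-2},0,\ldots,0)$. This gives (i).

For a constant $a>0$, the Green function of the same difference operator on
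$\mathbb Z$ with $c\equiv a$ is
\[
\gamma_a(j)=\frac{\sigma^2e^{-\theta|j|}}{2\sinh\theta},\qquad
\cosh\theta=1+\frac{\sigma^2a}{2},\qquad\theta=\sigma\sqrt a\,\{1+O(\sigma^2)\}.
\]
The sequence $v_s=\gamma_{c_-}(s-t)+\gamma_{c_-}(2T+1-s-t)$ satisfies $v_0\geq0$
and $v_{T+1}=v_T$. So $(\Lambda+\diag c)v$ dominates the $t$-th unit vector, and
$\Gamma_{st}\leq v_s\leq2\gamma_{c_-}(s-t)$. This gives (ii).

For (iii), take $a=J(t/T)$ and $v_s=\gamma_a(s-t)$. Then $(\Lambda+\diag c)v$
differs from the $t$-th unit vector by $(c_s-a)v_s$, and by boundary terms that
are exponentially small in $\sqrt T$. This difference is $o(\sigma)$ uniformly,
as is seen by treating $|s-t|\leq T^{3/4}$ and $|s-t|>T^{3/4}$ separately. Now
apply (i).

For (iv), by (i) and uniform approximation we may assume that $b_t=c_th_t$ and
that $h$ is smooth with $h(0)=h'(1)=0$. For such $h$,
\begin{equation}\label{eq:smooth}
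\|\Lambda h\|_\infty\leq C\|h''\|_\infty/T ,
\end{equation}
and so $\Gamma b-h=-\Gamma\Lambda h\to0$.
\end{proof}

\begin{lem}\label{lem:mode}
For every $\epsilon>0$, $\Pr(\|X-\hat x\|_\infty>T^{-1/4+\epsilon})\to0$, and
$\PP(\|x-\hat x\|_\infty>T^{-1/4+\epsilon})\to0$ in probability.
\end{lem}

\begin{proof}
The first probability is the expectation of the second, so it suffices to treat
the first. Assume $\epsilon<1/4$, condition on $W$, and put
$\delta=T^{-1/4+\epsilon}/2$. Extend $W$ oddly about $0$ and evenly about $1$, and
let $h$ be its convolution with a smooth symmetric kernel of width $T^{-1/2}$.
Then $h(0)=h'(1)=0$. As $W$ is H\"older of order $1/2-\epsilon$, we have
$\|h-W\|_\infty=O(T^{-1/4+\epsilon/2})$ and
$\|h''\|_\infty=O(T^{3/4+\epsilon/2})$. Hence $h-X$ and, by (\ref{eq:smooth}),
$\Lambda h$ are $o(\delta)$.

Let $v=(\Lambda+\mathrm{Id})^{-1}(Y-A'(X))$. The variables $Y_t-A'(X_t)$ are
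independent and centred, with bounded moments of every order. The
Marcinkiewicz--Zygmund inequality and Lemma \ref{lem:green}(ii) give
$\E[|v_t|^q\mid W]\leq C_q\sigma^{q/2}$ for all $q\geq2$. So
$\|v\|_\infty/\delta\to0$ in probability. For $x^\pm=h+v\pm\delta\mathbf 1$,
\[
\Lambda x^\pm+A'(x^\pm)-Y=\Lambda h-v\pm\delta\Lambda\mathbf 1+A'(x^\pm)-A'(X).
\]
With probability tending to one, every coordinate of the right side has sign
$\pm$. By (\ref{eq:mode}), the left side is $(\Lambda+\diag c)(x^\pm-\hat x)$ for
some positive $c$. Lemma \ref{lem:green}(i) gives $x^-\leq\hat x\leq x^+$.
\end{proof}

By Lemma \ref{lem:mode} there is a sequence $\vartheta_T\to0$ such that the event
\[
\mathcal R_T=\big\{\|X-\hat x\|_\infty\leq T^{-2/9},\quad
\PP(\|x-\hat x\|_\infty>T^{-2/9})\leq\vartheta_T\big\}
\]
has probability tending to one. It suffices to prove our limits along a further
subsequence of any subsequence, so we may assume that
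$\Pr(\mathcal R_T\mid W)\to1$ almost surely. In the proofs of Proposition
\ref{prop:limit} and Theorems \ref{thm:clt}--\ref{thm:iter} we condition on $W$,
allow constants to depend on it, and integrate at the end. In these proofs, runs
$i\geq1$ are studied conditionally on data in $\mathcal R_T$.

Let $D_t$ be the length of $\mathsf H_t$. We call a resampling step a
\emph{merger} if all $N$ offspring have the same parent.

\begin{lem}\label{lem:diam}
In any run, uniformly in the data and the policy, $\E D_t^q\leq C_q\sigma^q$ for
all $q\geq1$. With overwhelming probability, every $\lceil L^{5/4}\rceil$
consecutive steps contain a merger and $\max_tD_t\leq\sigma L^2$.
\end{lem}

\begin{proof}
Given the past, a merger has probability $\sum_n(w_t^n)^N\geq N^{1-N}$. By
(\ref{eq:move}),
\[
D_{t+1}\leq D_t\,\mathbf 1\{\text{no merger at }t\}+2\sigma\max_n|\xi_{t+1}^n| .
\]
Minkowski's inequality gives the moment bound, and a union bound gives the claim
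on mergers. With overwhelming probability all $|\xi_t^n|\leq L^{2/3}$, and then
$D_t\leq C\sigma L^{5/4+2/3}\leq\sigma L^2$.
\end{proof}

A \emph{neutral} run moves particles by (\ref{eq:move}) but chooses parents
uniformly. Lemma \ref{lem:diam} applies to it as well. Its genealogy is
independent of its innovations. Hence each of its ancestral lines has law
$\mathcal N(m,\Gamma)$, and each $X_t^n$ has law $\mathcal N(m_t,\Gamma_{tt})$.

\begin{lem}\label{lem:neutral}
Consider a policy as in Proposition \ref{prop:policy} with $c_t\in[c_-,c_+]$ and
$|e_t'(x)|\leq\beta\leq\beta_0$ whenever $|x-m_t|\leq\omega$, where $c_\pm$ and
$\beta_0$ are fixed. Uniformly over such policies,
$\max_{t,n}|X_t^n-m_t|\leq\omega$ with overwhelming probability. If
$\beta L^2\to0$, the total variation distance between the run and the neutral run
tends to zero.
\end{lem}

\begin{proof}
Let $\mathcal T$ be the first time at which $D_t>\sigma L^2$ or some
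$|X_t^n-m_t|>\omega$. Consider a hybrid run that uses the true weights at times
$t<\mathcal T$ and uniform weights afterwards. For $t<\mathcal T$ we have
$|\log(Nw_t^n)|\leq\beta\sigma L^2$. Under the neutral law, the likelihood ratio
of one resampling step therefore has conditional second moment
\[
\Big\{1+\frac1N\sum_n(Nw_t^n-1)^2\Big\}^N\leq\exp(C\beta^2\sigma^2L^4).
\]
As $T\sigma^2=\tau^2$, the density of the hybrid run with respect to the neutral
run has second moment at most $\exp(C\beta^2L^4)$.

Since $\Gamma_{tt}\leq C\sigma$, the event $\max_{t,n}|X_t^n-m_t|>\omega$ has
neutral probability at most $2NT\exp(-\kappa L^6)$. By the Cauchy--Schwarz
inequality, its hybrid probability is $O(T^{-k})$ for every $k$. The true and
hybrid runs agree up to and including the positions at time $\mathcal T$. With
Lemma \ref{lem:diam}, this shows that $\mathcal T>T$ with overwhelming
probability. The total variation distance is at most
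$\Pr(\mathcal T\leq T)+\{\exp(C\beta^2L^4)-1\}^{1/2}$.
\end{proof}

From now on, let $K$ be one plus the ratio of the maximum of $|A'''|$ to the
minimum of $A''$ on $[-\|W\|_\infty-3,\|W\|_\infty+3]$, and fix
$\delta_0\in(0,1/(4K)]$. Taylor's formula gives $|F(p)-W|\leq K|p-W|^2$ when
$\|p-W\|_\infty\leq1$. So the events
\[
\mathcal A_k=\{\|p_k-W\|_\infty<\delta_0\}
\]
increase to the event $\mathcal A$ that defines $\pi_N$.

\begin{proof}[Proof of Proposition \ref{prop:limit}]
Consider run $0$. Let $\bar X_t$ and $S_t$ be the mean and variance of the
empirical measure of $X_t^{1:N}$. Let $\mathcal F_t$ be generated by $Y_{1:t-1}$
and the particles up to time $t$. We stop when $|\bar X_t|>R$ or $D_t>1$, where
$R$ is fixed.

Before stopping, $\ell=\log g_t$ oscillates by at most $C(1+|Y_t|)D_t$ on
$\mathsf H_t$. Tilt the empirical measure by $\exp(\theta\ell)$, for
$\theta\in[0,1]$. The derivative of its mean at $\theta=0$ is
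$S_t\{Y_t-A'(\bar X_t)\}+O(D_t^3)$. The second derivative of its mean and the
first derivative of its variance are third order joint cumulants of $x$ and
$\ell$, and are $O((1+Y_t^2)D_t^3)$. The next particles are independent draws from
the measure with $\theta=1$, convolved with $\mathcal N(0,\sigma^2)$. Averaging
over $Y_t$, we find
\begin{align*}
\E[\bar X_{t+1}-\bar X_t\mid\mathcal F_t]&=S_t\{A'(X_t)-A'(\bar X_t)\}+O(D_t^3),\\
\Var(\bar X_{t+1}\mid\mathcal F_t)&=(S_t+\sigma^2)/N+O(D_t^3),\\
\E[S_{t+1}\mid\mathcal F_t]&=(1-1/N)(S_t+\sigma^2)+O(D_t^3).
\end{align*}
By Lemma \ref{lem:diam}, $\sum_t\E D_t^3\to0$ and $\sum_t\E S_t^2\to0$. Summing
the third identity and applying Doob's inequality gives
\begin{equation}\label{eq:lln}
\sum_{s<t}S_s=(N-1)\sigma^2t+o_{\Pr}(1),
\end{equation}
uniformly up to the stopping time. Hence the martingale part of $\bar X$ has
predictable variation $\tau^2t/T+o_{\Pr}(1)$. Its increments have fourth moments
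$O(\sigma^4)$. By the martingale central limit theorem
\cite[Theorem 7.1.4]{EK} it converges to $\tau B$, if we continue it after
stopping by independent $\mathcal N(0,\sigma^2)$ increments. By (\ref{eq:lln}) the
drift part is tight with continuous limits, and every limit point of $\bar X$
solves (\ref{eq:sde}) until it leaves $(-R,R)$. Uniqueness and non-explosion give
$\bar X^{(0)}\to p_0$ in law.

Now suppose that the particles of some run converge uniformly to a given
continuous $p$ with $p(0)=0$. Then $c$ converges to $A''(p)$. Since
$r_t'(x)=A'(\zeta_t)+c_t(x-\zeta_t)$ and $\hat x$ converges to $W$, the vector
$(b_t/c_t)$ converges to $F(p)-W$, which vanishes at $0$. By (\ref{eq:newton}) and
Lemma \ref{lem:green}(iv), $m$ converges to $F(p)$. By Lemma \ref{lem:neutral}, so
do the particles of the next run, in probability. Skorokhod's representation and
induction on $k$ give the joint convergence, conditionally on $W$.

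For the last claim, use the same $(W,B)$ for all $N$. Suppose that $p_0-W$ reaches
$\delta_0$ at time $u_1$, and let $u_0<u_1$ be its last earlier visit to
$\delta_0/2$. By (\ref{eq:sde}), the increment of $\tau B-W$ over $[u_0,u_1]$ is at
least $\delta_0/2+\kappa(N-1)(u_1-u_0)$, with $\kappa$ independent of $N$. Uniform
continuity rules this out for large $N$. The level $-\delta_0$ is treated in the
same way. So $\Pr(\mathcal A_0)\to1$, and $\pi_N\to1$.
\end{proof}

\section{Proofs of Section \ref{sec:clt}}

We use three inequalities for $U\sim\mathcal N(0,\Gamma)$ and a $C^2$ function
$\Phi$ whose derivatives have polynomial growth. They are the Gaussian
Poincar\'e inequality, Chatterjee's second order version of it
\cite[Theorem 2.2]{Cha}, and the Maurey--Pisier inequality
\cite[Theorem 2.2]{Pis}. With $\|\cdot\|$ the operator norm, they read
\begin{align}
\Var\Phi(U)&\leq\|\Gamma\|\,\E|\nabla\Phi|^2,\label{eq:poin}\\
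d_{\mathrm{TV}}\big(\Phi(U),\mathcal N(\E\Phi,\Var\Phi)\big)
&\leq\frac{2\sqrt5\,\|\Gamma\|^{3/2}(\E|\nabla\Phi|^4)^{1/4}
(\E\|\nabla^2\Phi\|^4)^{1/4}}{\Var\Phi},\label{eq:chat}\\
\E e^{\theta(\Phi-\E\Phi)}
&\leq\E\exp\big(\pi^2\theta^2\|\Gamma\|\,|\nabla\Phi|^2/8\big),\qquad\theta\in\R.
\label{eq:mp}
\end{align}
In our applications $\|\Gamma\|\leq C$, by Lemma \ref{lem:green}(i).

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{Step 1: contraction.} Let $\varepsilon_i=\max_{t,n}|X_t^n-\hat x_t|$ in run
$i$. For fixed $k$, the proof of Proposition \ref{prop:limit} gives
$\liminf\Pr(\varepsilon_k<\delta_0\mid W)\geq\Pr(\mathcal A_k\mid W)$.

Suppose that $\varepsilon_i\leq\delta_0$. By (\ref{eq:resid}), (\ref{eq:newton})
and Lemma \ref{lem:green}(i), the next policy satisfies
\begin{equation}\label{eq:quad}
\|m-\hat x\|_\infty\leq K\varepsilon_i^2 .
\end{equation}
It also satisfies the hypotheses of Lemma \ref{lem:neutral}, with constants
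depending only on $W$. Hence, with overwhelming probability,
\[
\varepsilon_{i+1}\leq K\varepsilon_i^2+\omega\leq\max(2K\varepsilon_i^2,2\omega)
\leq\delta_0 .
\]
We take a union bound over at most $T$ runs. On $\{\varepsilon_k<\delta_0\}$ it
gives $2K\varepsilon_{k+j}\leq\max(2^{-2^j},4K\omega)$ for $0\leq j\leq I-k$,
outside an event of vanishing probability. In particular
$\varepsilon_{I-2}\leq2\omega$. We condition on runs $0,\ldots,I-2$ with this
property. All estimates below are uniform in the conditioning.

\medskip\emph{Step 2: the last policy.} Write $\mathcal N(\tilde m,\tilde\Gamma)$
for the proposal of run $I-1$, and keep $m,\Gamma,e_t$ for run $I$. By
(\ref{eq:resid}) and (\ref{eq:quad}), Lemma \ref{lem:neutral} applies to run $I-1$
with $\beta=C\omega^2$. So we may replace this run by a neutral run. Let
$\tilde m+V$ be the ancestral line of its first particle at time $T$, so that
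$V\sim\mathcal N(0,\tilde\Gamma)$. With probability tending to one,
\begin{equation}\label{eq:good}
\|V\|_\infty\leq\omega,\qquad\max_tD_t\leq\omega^2,\qquad\sum_tV_t^4\leq C .
\end{equation}
For the last bound, the sum has mean $O(T\sigma^2)$ and, by (\ref{eq:poin}),
variance $O(T\sigma^3)$.

Under (\ref{eq:good}) we have $\varepsilon_{I-1}\leq2\omega$. By (\ref{eq:quad}),
both $m$ and $\tilde m$ are within $C\omega^2$ of $\hat x$. The three points in
(\ref{eq:resid}) are therefore $m_t+V_t+O(\omega^2)$. With $a_t=A'''(\hat x_t)$,
this gives
\begin{equation}\label{eq:cubic}
e_t'(m_t+z)=\tfrac12a_t(z-V_t)^2+O(\omega^3),\qquad|z|\leq\omega .
\end{equation}
Let $\delta=T^{-1/5}$. Let $h_t$ be the $C^2$ function that equals
$e_t(m_t+\cdot)$ on $[-\delta,\delta]$ and has constant second derivative on each
side of this interval. Since $e_t''=A''-A''(\zeta_t'')$, for all $z\in\R$ we have
\begin{equation}\label{eq:h}
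|h_t''(z)|\leq C\min(\delta,\,|z|+|V_t|+\omega^2),\qquad
|h_t'(z)|\leq C(z^2+V_t^2+\omega^3).
\end{equation}
Define $\Phi(U)=\sum_th_t(U_t)$, where $U\sim\mathcal N(0,\Gamma)$ given run
$I-1$.

\medskip\emph{Step 3: the variance.} Let $\Phi_0(U)=\sum_ta_t(U_t-V_t)^3/6$. Given
run $I-1$, the bounds (\ref{eq:poin}), (\ref{eq:cubic}) and (\ref{eq:h}), with the
Gaussian tail of $U_t$ beyond $\omega$, give
$\Var(\Phi-\Phi_0)\leq CT\omega^6\to0$. Expanding in Hermite polynomials shows
that the conditional variance of $\Phi_0$ is
\begin{equation}\label{eq:Sigma}
\Sigma(V,\Gamma)=\sum_{s,t}a_sa_t\Big\{
\tfrac14(V_s^2+\Gamma_{ss})(V_t^2+\Gamma_{tt})\Gamma_{st}
+\tfrac12V_sV_t\Gamma_{st}^2+\tfrac16\Gamma_{st}^3\Big\}.
\end{equation}
The matrix $\Gamma$ depends on $V$, so we first replace it by $\tilde\Gamma$. The
curvatures $c_t$ of both policies are $A''(\hat x_t)+O(\omega)$. The resolvent
identity and Lemma \ref{lem:green}(ii) then give
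$|\Gamma_{st}-\tilde\Gamma_{st}|\leq C\omega\sigma e^{-\kappa\sigma|s-t|}$. Hence
$\Sigma(V,\Gamma)-\Sigma(V,\tilde\Gamma)=O(T\omega^5)\to0$ under (\ref{eq:good}).

Each partial derivative of $\Sigma(\cdot,\tilde\Gamma)$ is at most
$C\|V\|_\infty(\|V\|_\infty^2+\sigma)$ in absolute value. By (\ref{eq:poin}),
$\Sigma(V,\tilde\Gamma)$ has variance $O(T\omega^6)$. By Wick's formula its mean
is
\[
\sum_{s,t}a_sa_t\Big(\tilde\Gamma_{ss}\tilde\Gamma_{tt}\tilde\Gamma_{st}
+\tfrac76\tilde\Gamma_{st}^3\Big).
\]
Let $t/T\to u\in(0,1)$, $J=A''(W(u))$ and $a=A'''(W(u))$. By Lemma
\ref{lem:green}(ii)--(iii), the sum over $s$ equals
\[
a^2\Big(\frac{\sigma}{2\sqrt J}\Big)^3
\Big(\frac{2}{\sigma\sqrt J}+\frac76\cdot\frac{2}{3\sigma\sqrt J}\Big)+o(\sigma^2)
=\frac{25}{72}\,\frac{a^2}{J^2}\,\sigma^2+o(\sigma^2).
\]
This sum is also $O(\sigma^2)$ uniformly in $t$. By dominated convergence the mean
tends to $\varsigma^2$. We may therefore condition further on run $I-1$, on an
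event of probability tending to one on which (\ref{eq:good}) holds and
$\Var\Phi\to\varsigma^2$ uniformly.

\medskip\emph{Step 4: the normalizing constant.} By (\ref{eq:good}) and
(\ref{eq:h}),
\[
\E|\nabla\Phi|^4\leq C\,\E\Big(1+\sum_tU_t^4\Big)^2\leq C,\qquad
\|\nabla^2\Phi\|\leq C\delta .
\]
So (\ref{eq:chat}) gives $\Phi-\E\Phi\to\mathcal N(0,\varsigma^2)$ in law. The
function $|\nabla\Phi|$ is $C\delta$-Lipschitz and has bounded mean. By Gaussian
concentration, the right side of (\ref{eq:mp}) with $\theta=-2$ is bounded. Hence
$\exp\{-(\Phi-\E\Phi)\}$ is uniformly integrable. By (\ref{eq:Qpsi}),
\[
Z\,\PP(\|x-m\|_\infty\leq\delta)
=Z_\psi\,\E\big[e^{-\Phi(U)}\mathbf 1\{\|U\|_\infty\leq\delta\}\big].
\]
The probability on the left is at least $1-\vartheta_T$ on $\mathcal R_T$, and the
indicator on the right tends to one in probability. Therefore
\begin{equation}\label{eq:Z}
\log Z=\log Z_\psi-\E\Phi+\varsigma^2/2+o(1).
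\end{equation}

\medskip\emph{Step 5: the estimator.} By (\ref{eq:cubic}) and Lemma
\ref{lem:neutral}, we may evaluate $\hat Z_I$ on the particles of a neutral run.
Let $m+U$ be the ancestral line of its first particle at time $T$, and put
\[
\Delta_t=\frac1N\sum_nX_t^n-m_t-U_t,\qquad l=\lceil L^2\rceil,\qquad
U_t=0\ \text{ for }t\leq0 .
\]
With probability tending to one we have $|X_t^n-m_t|\leq\omega$,
$D_t\leq\omega^2$ and $|U_t-U_{t-l}|\leq\omega^2$ for all $t$ and $n$. The last
bound holds because $\Gamma\preceq\Lambda^{-1}$ gives
$\Var(U_t-U_{t-l})\leq l\sigma^2$. On $[-\omega,\omega]$ we have
$|h_t'|\leq C\omega^2$ and $|h_t''|\leq C\omega$. So Taylor's formula gives
\[
-\log\frac1N\sum_ne^{-e_t(X_t^n)}
=h_t(U_t)+h_t'(U_t)\Delta_t+O(\omega^5)
=h_t(U_t)+h_t'(U_{t-l})\Delta_t+O(\omega^5).
\]

It remains to show that the linear terms cancel. By Lemma \ref{lem:diam} we may
condition on a genealogy in which, for every $t>l$, the particles at time $t$
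have a common ancestor at time $t-l$. By (\ref{eq:move}), the position of this
ancestor cancels from $\Delta_t$. Thus, for every $t$, $\Delta_t$ is a linear
function of the innovations at times in $(t-l,t]$, with variance at most
$Cl\sigma^2$. The variable $h_t'(U_{t-l})\Delta_t$ is then centred given the
innovations up to time $t-l$. So these variables are uncorrelated at lags $l$ and
above, and
\[
\E\Big(\sum_th_t'(U_{t-l})\Delta_t\Big)^2\leq Cl\cdot T\omega^4\cdot l\sigma^2\to0 .
\]
Hence $\log\hat Z_I=\log Z_\psi-\Phi(U)+o_{\Pr}(1)$. Together with (\ref{eq:Z}),
this shows that under our conditioning
\[
\log\hat Z_I-\log Z\stackrel{\mathrm d}{\longrightarrow}
\mathcal N(-\varsigma^2/2,\varsigma^2).
\]

\medskip\emph{Step 6: conclusion.} Given $W$, the events on which we have
conditioned have probability at least $\Pr(\mathcal A_k\mid W)-o(1)$. Letting
$k\to\infty$ and integrating over $W$ proves (\ref{eq:clt}). Under the same
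conditioning, $\hat Z_I/Z$ is non-negative, has mean one and converges in law to
a variable with mean one. It is therefore uniformly integrable. The weak law of
large numbers for triangular arrays gives the claim on $\bar Z$.
\end{proof}

\section{Proofs of Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
Let $x_*=W(1/2)$. Almost surely $A'''(x_*)\neq0$. We choose $\delta_0$ so small
that $|A'''|$ is bounded away from zero within distance $3\delta_0$ of $x_*$. The
map $x\mapsto x-\{A'(x)-A'(x_*)\}/A''(x)$ is analytic. It is not constant, since
its second derivative at $x_*$ is $A'''(x_*)/A''(x_*)$. So only countably many
starting points reach $x_*$ in finitely many steps. By Girsanov's theorem,
$p_0(1/2)$ has no atoms given $W$. Hence almost surely $p_i(1/2)\neq x_*$ for all
$i$.

Fix $k$ and a small $\alpha>0$, such that $|W(u)-x_*|<\delta_0$ for
$|u-1/2|\leq\alpha$. Let
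\[
\mathsf T_i=\{t:|t-T/2|\leq\alpha T-iT^{3/4}\},\qquad
d_i=\min_{t\in\mathsf T_i}\operatorname{dist}(\hat x_t,\mathsf H_t)
\ \text{ in run }i .
\]
Consider the event that $\varepsilon_k<\delta_0$ and $d_i>\alpha$ for all
$i\leq k$. By the proof of Proposition \ref{prop:limit}, the lower limit of its
probability given $W$ is at least a quantity that tends to
$\Pr(\mathcal A\mid W)$ as $\alpha\to0$ and then $k\to\infty$. We work on this
event. By Step 1 above, we may assume $\varepsilon_i\leq\delta_0$ for
$k\leq i\leq I$.

Let $k\leq i<I$ and suppose that $d_i\geq T^{-1/10}$. For $t\in\mathsf T_i$, the
points $\zeta_t,\zeta_t'$ lie on the same side of $\hat x_t$. By
(\ref{eq:resid}), $b_t$ has the sign of $A'''(x_*)$ and $|b_t|\geq\kappa d_i^2$.
At all other times $|b_t|\leq C$. For $t\in\mathsf T_{i+1}$, Lemma
\ref{lem:green}(i)--(ii) give
\[
\sum_{s\in\mathsf T_i}\Gamma_{ts}\geq\kappa,\qquad
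\sum_{s\notin\mathsf T_i}\Gamma_{ts}\leq C\exp(-\kappa T^{1/4}).
\]
By (\ref{eq:newton}) and Lemma \ref{lem:neutral}, with overwhelming probability
\[
d_{i+1}\geq2\kappa_0d_i^2-2\omega\geq\kappa_0d_i^2 ,
\]
where $\kappa_0\in(0,1)$ does not depend on $i$ or $T$. Since $2^I=o(\log T)$,
induction yields $d_i\geq(\kappa_0\alpha)^{2^i}\geq T^{-1/10}$ for all $i\leq I$.

Let $t_*=\lfloor T/2\rfloor$. We have shown that all particles of run $I$ at time
$t_*$ lie in $\mathsf B=\{x:|x-\hat x_{t_*}|>T^{-2/9}\}$. Given the data and the
policy, the unnormalized particle approximation of the path measure is unbiased
\cite{DM}. So, on $\mathcal R_T$,
\[
\E\big[\hat Z_I\,\mathbf 1\{X_{t_*}^{n}\in\mathsf B\text{ for all }n\}\,\big|\,Y\big]
\leq Z\,\PP(x_{t_*}\in\mathsf B)\leq Z\vartheta_T .
\]
Markov's inequality, followed by $\alpha\to0$, $k\to\infty$ and integration over
$W$, completes the proof.
\end{proof}

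\begin{proof}[Proof of Theorem \ref{thm:bpf}]
We first condition on the data. For $v\in\R^T$, let $Z(v)$ be the likelihood when
the standardized increments $(x_t-x_{t-1})/\sigma$ have prior law
$\mathcal N(v,\mathrm{Id})$. Since $\prod_tg_t$ is log-concave, so is $Z(\cdot)$
by Pr\'ekopa's theorem \cite{Pre}. The gradient $\mu$ of $\log Z(\cdot)$ at zero is
the posterior mean of the standardized increments. Hence
$Z(-\theta\mu)\leq Z\exp(-\theta|\mu|^2)$.

Let $\xi_t^n$ be the innovations used by BPF, and put
$\Xi=\sum_{t,n}\mu_t\xi_t^n\sim\mathcal N(0,N|\mu|^2)$. Tilting the law of the
algorithm by $\exp(-\theta\Xi)$ shifts every $\xi_t^n$ by $-\theta\mu_t$. The
result is BPF for the shifted model, which is unbiased for $Z(-\theta\mu)$.
Therefore
\[
\E[\hat Ze^{-\theta\Xi}\mid Y]=e^{N\theta^2|\mu|^2/2}Z(-\theta\mu).
\]
With $\theta=1/(2N)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
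\E\big[(\hat Z/Z)^{1/2}\,\big|\,Y\big]
\leq\E[(\hat Z/Z)e^{-\theta\Xi}\mid Y]^{1/2}\,\E[e^{\theta\Xi}\mid Y]^{1/2}
\leq\exp\Big(-\frac{|\mu|^2}{8N}\Big).
\end{equation}

It remains to bound $|\mu|$ from below. Let $\delta=T^{-1/4+\epsilon/10}$ and let
$\bar x$ be the posterior mean. A log-concave variable that lies in
$[-\delta,\delta]$ with probability at least $2/3$ has absolute mean at most
$C\delta$ \cite{Bor}. We apply this to $x_t-\hat x_t$ under $\PP$. By Lemma
\ref{lem:mode}, $\|\bar x-X\|_\infty\leq C\delta$ with probability tending to one.

Take $\lfloor T/l\rfloor$ consecutive blocks of
$l=\lceil T^{1/2+\epsilon/4}\rceil$ steps. The sum of the squared increments of
$X$ over these blocks tends to $\tau^2$ in probability. The same is true of
$\bar x$, because $\delta^2T/l\to0$. By the Cauchy--Schwarz inequality, the sum
for $\bar x$ is at most $l\sigma^2|\mu|^2$. Hence $|\mu|^2\geq T/(2l)$ with
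probability tending to one, and then $|\mu|^2/N\geq\kappa T^{3\epsilon/4}$.
Markov's inequality and (\ref{eq:hell}) give the result.
\end{proof}

\end{document}
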